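\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Convergence Proof for the Smoothing Method for Mathematical Programs with Equilibrium Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperparameter selection for support vector classification leads to mathematical programs with equilibrium constraints (MPEC). Wang, Li and Zhang solve these by Fischer--Burmeister smoothing, and their main theorem says that accumulation points satisfying MPEC-LICQ are C-stationary. In this paper, we give a two-paragraph proof of that theorem. The multipliers of the smoothed problems and those of the MPEC solve the same linear system, which involves neither the smoothing parameter nor any index set. MPEC-LICQ says that this system has full column rank, so the theorem follows by continuity. The proof needs no boundedness argument, no limit of derivatives of the smoothing function, and no case analysis along the iterates. It holds for arbitrary continuously differentiable data, and it extends to inexactly solved subproblems and to the Scholtes relaxation.
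\end{abstract}

\section{Introduction}

Choosing the regularization parameter of $L_1$-loss support vector classification ($L_1$-SVC) by cross-validation is a bilevel problem, which can be rewritten as a mathematical program with equilibrium constraints (MPEC) \cite{LLZ}. Wang, Li and Zhang \cite{WLZ} smooth the complementarity constraints of this MPEC and apply a damped Newton method to each smoothed problem. Their main convergence result \cite[Theorem 3.1]{WLZ} states that, as the smoothing parameter tends to zero, every accumulation point of stationary points at which MPEC-LICQ holds is C-stationary. That result is the subject of this paper, so we first recall how statements of its kind have been proved.

Smoothing methods for MPEC go back to Facchinei et al.\ \cite{FJQ}. Fukushima and Pang \cite{FP} analyzed the Fischer--Burmeister smoothing under MPEC-LICQ. Scholtes \cite{Sch} proved C-stationarity for his relaxation method by regrouping the KKT equation into a linear system whose matrix tends to the matrix of active gradients. Hoheisel et al.\ \cite{HKS} weakened the constraint qualification, and bounded the multipliers by normalizing them and deriving a contradiction. The proof in \cite{WLZ} is of this second type, combined with a classification of the limiting derivatives of the smoothing function. More recently, Wang and Biegler \cite{WB} also worked with limiting derivatives, and L\"ammel and Shikhman \cite{LS2} treated a disjunctive regularization by sorting the multipliers according to active sets.

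Two observations emerge from these proofs. (i) Their common obstacle is that C-stationarity requires certain multipliers to vanish, whereas the corresponding coefficients of a smoothed problem are generally nonzero. (ii) They overcome it by splitting the KKT equation according to the index sets of the limit point and following each part separately.

This raises the question of whether the vanishing conditions have an equivalent form that already holds at every iterate. They do. With multipliers $\gamma_i,\nu_i$ for the constraint $0\le G_i\perp H_i\ge0$, that form is
\[
G_i\gamma_i=H_i\nu_i .
\]
We make three uses of this identity. Firstly, it gives a proof of \cite[Theorem 3.1]{WLZ} by continuity alone. Secondly, it gives short proofs that the subproblems satisfy LICQ and may be solved inexactly. Finally, it yields the C-stationarity theorem of Scholtes without case distinctions.

Two ingredients are borrowed. Passing to the limit in a linear system of full rank is the last step of the argument of Scholtes \cite{Sch}. Avoiding active sets by appending a diagonal matrix of constraint values to the gradients is the idea behind the multiplier function of Glad and Polak \cite{GP} in nonlinear programming. Our contribution is the choice of the appended rows, which makes one system valid for the MPEC and for all of its smoothings. We are not aware of an earlier proof based on this system.

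Section 2 states the problem and the definitions. Section 3 contains the complete proof of the main theorem. Section 4 deals with the subproblem, Section 5 compares the proof with earlier ones, and Section 6 concludes.

\medskip
\noindent\textbf{Notations.} We write $[m]=\{1,\dots,m\}$. The vector of ones is $\mathbf 1$, the diagonal matrix with diagonal $a$ is $\Diag(a)$, and $(a;b)$ stacks two column vectors. For $G:\R^n\to\R^m$, the matrix $\nabla G(v)\in\R^{n\times m}$ has columns $\nabla G_i(v)$.

\section{The MPEC and Its Motivating Example}

Let $f:\R^n\to\R$ and $G,H:\R^n\to\R^m$ be continuously differentiable, and consider
\begin{equation}\label{mpec}\tag{MPEC}
\min_{v\in\R^n}\ f(v)\quad\text{s.t.}\quad G(v)\ge0,\quad H(v)\ge0,\quad G(v)^\top H(v)=0 .
\end{equation}
The setting of \cite{WLZ} is the special case in which $n=m+1$ and $f,G,H$ are affine. It is motivated by the $L_1$-SVC model of \cite{LLZ}, where $v=(C;\zeta;z;\alpha;\xi)$, the objective is the mean of the entries of $\zeta$, and
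\begin{equation}\label{svc}
G(v)=\begin{bmatrix}\zeta\\ z\\ \alpha\\ \xi\end{bmatrix},\qquad
H(v)=\begin{bmatrix}AB^\top\alpha+z\\ \mathbf 1-\zeta\\ BB^\top\alpha-\mathbf 1+\xi\\ C\mathbf 1-\alpha\end{bmatrix}.
\end{equation}
Here $C\in\R$ is the hyperparameter, and the matrices $A$ and $B$ hold the validation and training data. This structure is used only in Proposition \ref{prop:licq}(b).

At a feasible point $v^*$, the set $[m]$ is partitioned into
\[
I_{+0}=\{i: G_i(v^*)>0\},\quad I_{0+}=\{i: H_i(v^*)>0\},\quad I_{00}=\{i: G_i(v^*)=H_i(v^*)=0\}.
\]

\begin{definition}
MPEC-LICQ holds at a feasible point $v^*$ if the active gradients, namely $\nabla G_i(v^*)$ for $i\notin I_{+0}$ together with $\nabla H_i(v^*)$ for $i\notin I_{0+}$, are linearly independent.
\end{definition}

\begin{definition}\label{def:C}
A feasible point $v^*$ is C-stationary if there are $\gamma,\nu\in\R^m$ such that
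\begin{subequations}
\begin{align}
&\nabla G(v^*)\gamma+\nabla H(v^*)\nu=\nabla f(v^*),\label{C1}\\
&\gamma_i=0\ \ (i\in I_{+0}),\qquad \nu_i=0\ \ (i\in I_{0+}),\label{C2}\\
&\gamma_i\nu_i\ge0\ \ (i\in I_{00}).\label{C3}
\end{align}
\end{subequations}
\end{definition}

\section{The Smoothing Method and Its Convergence}

For $\epsilon>0$, the smoothed Fischer--Burmeister function is $\phi_\epsilon(a,b)=a+b-\sqrt{a^2+b^2+\epsilon^2}$. The method chooses $\epsilon_t\searrow0$ and, for each $\epsilon=\epsilon_t$, computes a stationary point of
\begin{equation}\label{nlp}\tag{NLP$_\epsilon$}
\min_{v\in\R^n}\ f(v)\quad\text{s.t.}\quad \Phi_\epsilon(v):=\big(\phi_\epsilon(G_i(v),H_i(v))\big)_{i\in[m]}=0 .
\end{equation}
As in \cite{WLZ}, a stationary point is a KKT point: $\Phi_\epsilon(v)=0$ and $\nabla f(v)=\nabla\Phi_\epsilon(v)\lambda$ for some $\lambda\in\R^m$.

If $\phi_\epsilon(a,b)=0$, then the square root equals $a+b$, and therefore
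\begin{equation}\label{fb}
a,b>0,\qquad ab=\frac{\epsilon^2}{2},\qquad
\partial_a\phi_\epsilon(a,b)=\frac{b}{a+b},\qquad
\partial_b\phi_\epsilon(a,b)=\frac{a}{a+b}.
\end{equation}
The proof uses the following two continuous functions of $v$, which do not depend on $\epsilon$:
\[
M(v):=\begin{bmatrix}\nabla G(v)&\nabla H(v)\\ \Diag(G(v))&-\Diag(H(v))\end{bmatrix},\qquad
c(v):=\begin{bmatrix}\nabla f(v)\\ 0\end{bmatrix}.
\]

\begin{theorem}\label{thm:main}
Let $\epsilon_t\searrow0$, let $v^t$ be a stationary point of {\rm(NLP$_{\epsilon_t}$)}, and let $v^*$ be an accumulation point of $\{v^t\}$. Then $v^*$ is feasible for \eqref{mpec}. If MPEC-LICQ holds at $v^*$, then $v^*$ is C-stationary.
\end{theorem}

\begin{proof}
We may assume that $v^t\to v^*$. By \eqref{fb}, $v^*$ is feasible. Let $\lambda^t$ be a multiplier at $v^t$, and define $y^t=(\gamma^t;\nu^t)$ by evaluating
\begin{equation}\label{split}
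\gamma_i=\frac{\lambda_iH_i(v)}{G_i(v)+H_i(v)},\qquad
\nu_i=\frac{\lambda_iG_i(v)}{G_i(v)+H_i(v)}\qquad(i\in[m])
\end{equation}
at $(v^t,\lambda^t)$. By \eqref{fb} and the chain rule, the KKT equation at $v^t$ reads $\nabla G\,\gamma^t+\nabla H\,\nu^t=\nabla f$. By \eqref{split}, we also have $G_i\gamma^t_i=H_i\nu^t_i$ there, and $\gamma_i^t\nu_i^t\ge0$. With $M_t=M(v^t)$ and $c_t=c(v^t)$, this gives
\begin{equation}\label{key}
M_ty^t=c_t,\qquad \gamma_i^t\nu_i^t\ge0\ \ (i\in[m]),\qquad M_t\to M(v^*),\qquad c_t\to c(v^*).
\end{equation}

Since $v^*$ is feasible, the equations $G_i(v^*)\gamma_i=H_i(v^*)\nu_i$ given by the last $m$ rows of $M(v^*)$ are exactly the conditions \eqref{C2}. A null vector of $M(v^*)$ is thus a linear relation among the active gradients, and it is zero by MPEC-LICQ. Hence $M(v^*)^\top M(v^*)$ is invertible. For large $t$ we then have
\[
y^t=(M_t^\top M_t)^{-1}M_t^\top c_t ,
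\]
and the right-hand side converges to some $y^*=(\gamma^*;\nu^*)$. In the limit, \eqref{key} gives $M(v^*)y^*=c(v^*)$, which is \eqref{C1} and \eqref{C2}, and $\gamma_i^*\nu_i^*\ge0$, which gives \eqref{C3}.
\end{proof}

Theorem \ref{thm:main} contains \cite[Theorem 3.1]{WLZ}, which assumes in addition that the data are affine, that $n=m+1$, and that LICQ holds at every $v^t$. The proof also shows that $\lambda^t=\gamma^t+\nu^t$ converges along every subsequence on which $v^t\to v^*$. So the boundedness of the multipliers, which is the central step in \cite{WLZ}, comes out as a consequence.

\section{Properties of the Subproblem}

This section is not needed for Theorem \ref{thm:main}. It answers two questions that arise in applying it: whether local minimizers of \eqref{nlp} are KKT points, and whether approximate KKT points suffice.

\subsection{Linear independence of the constraint gradients}

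LICQ holds at a feasible point $v$ of \eqref{nlp} if $\nabla\Phi_\epsilon(v)$ has full column rank. Both parts of the next result are known; see \cite{FP} for (a) and \cite[Theorem 5.2]{WLZ} for (b). For (b) we use the usual monotonicity argument from linear complementarity in place of block elimination.

\begin{proposition}\label{prop:licq}
Let $\epsilon>0$ and let $v$ be feasible for \eqref{nlp}. Then LICQ holds at $v$ in each of the following cases.
\begin{itemize}
\item[\rm(a)] $M(v)$ has full column rank. This is true in a neighborhood, independent of $\epsilon$, of any point satisfying MPEC-LICQ.
\item[\rm(b)] $G$ and $H$ are given by \eqref{svc}.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that $\nabla\Phi_\epsilon(v)\lambda=0$, and define $\gamma,\nu$ by \eqref{split}. As before, $M(v)(\gamma;\nu)=0$.

(a) Here $\gamma=\nu=0$, so $\lambda=\gamma+\nu=0$. The second statement holds because $M$ is continuous and, as shown above, has full column rank at a point satisfying MPEC-LICQ.

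(b) Partition $\gamma,\nu,\lambda$ into four blocks as in \eqref{svc}. The rows of $\nabla G\,\gamma+\nabla H\,\nu=0$ belonging to $\zeta,z,\alpha,\xi$ are
\[
\gamma_{(1)}=\nu_{(2)},\quad \gamma_{(2)}=-\nu_{(1)},\quad
\gamma_{(3)}=\nu_{(4)}-BA^\top\nu_{(1)}-BB^\top\nu_{(3)},\quad \gamma_{(4)}=-\nu_{(3)} .
\]
By \eqref{split}, each $\gamma_i\nu_i$ is a positive multiple of $\lambda_i^2$. The first two equations give $\gamma_{(1)}^\top\nu_{(1)}+\gamma_{(2)}^\top\nu_{(2)}=0$, so $\lambda_{(1)}$, $\lambda_{(2)}$ and $\nu_{(1)}$ vanish. The last two then give $\gamma_{(3)}^\top\nu_{(3)}+\gamma_{(4)}^\top\nu_{(4)}=-\|B^\top\nu_{(3)}\|^2\le0$, so $\lambda_{(3)}$ and $\lambda_{(4)}$ vanish too.
\end{proof}

\subsection{Inexact solutions}

The damped Newton method of \cite{WLZ} is applied to the KKT residual
\[
F_\epsilon(v,\lambda):=\big(\nabla f(v)-\nabla\Phi_\epsilon(v)\lambda;\ -\Phi_\epsilon(v)\big).
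\]
Its local rate for fixed $\epsilon$ is a separate matter, which we do not revisit. After finitely many Newton steps the residual is in general small but nonzero. The next result allows this, with no relation required between the residual and $\epsilon_t$.

\begin{proposition}
Theorem \ref{thm:main} remains true if stationarity of $v^t$ is replaced by the condition that $F_{\epsilon_t}(v^t,\lambda^t)\to0$ for some $\lambda^t\in\R^m$.
\end{proposition}

\begin{proof}
Assume that $v^t\to v^*$ and write $F_{\epsilon_t}(v^t,\lambda^t)=(e^t;-p^t)$. By continuity, $\phi_0(G_i(v^*),H_i(v^*))=0$ for all $i$, so $v^*$ is feasible. For arbitrary $a,b$, put $R=\sqrt{a^2+b^2+\epsilon^2}$ and $p=\phi_\epsilon(a,b)$. Then
\[
\partial_a\phi_\epsilon=\frac{R-a}{R}=\frac{b-p}{R}>0,\qquad
\partial_b\phi_\epsilon=\frac{R-b}{R}=\frac{a-p}{R}>0 .
\]
Let $\gamma_i^t=\lambda_i^t\,\partial_a\phi_{\epsilon_t}$ and $\nu_i^t=\lambda_i^t\,\partial_b\phi_{\epsilon_t}$, with the derivatives taken at $(G_i(v^t),H_i(v^t))$. Then \eqref{key} holds with
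\[
M_t=\begin{bmatrix}\nabla G(v^t)&\nabla H(v^t)\\ \Diag(G(v^t)-p^t)&-\Diag(H(v^t)-p^t)\end{bmatrix},\qquad
c_t=\begin{bmatrix}\nabla f(v^t)-e^t\\0\end{bmatrix}.
\]
The second paragraph of the proof of Theorem \ref{thm:main} uses only \eqref{key}, feasibility and MPEC-LICQ, so it applies unchanged.
\end{proof}

\section{Comparison with Other Proofs}

\subsection{The steps that are removed}

After fixing $v^t\to v^*$, the proof in \cite{WLZ} extracts three further subsequences: for the derivatives of $\phi_{\epsilon_t}$, for the normalized multipliers, and for the multipliers. It introduces six subsets of $I_{00}$, proves boundedness by contradiction, and checks the signs through tables of cases. None of these steps occurs in Section 3.

The shortest earlier route that we know is that of Scholtes \cite{Sch}. Adapted to \eqref{nlp}, it rewrites the KKT equation at $v^t$, using the index sets of $v^*$, as
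\[
\nabla f=\sum_{i\in I_{0+}}\gamma_i^t\Big(\nabla G_i+\frac{G_i}{H_i}\nabla H_i\Big)
+\sum_{i\in I_{+0}}\nu_i^t\Big(\nabla H_i+\frac{H_i}{G_i}\nabla G_i\Big)
+\sum_{i\in I_{00}}\big(\gamma_i^t\nabla G_i+\nu_i^t\nabla H_i\big).
\]
One then shows, class by class, that the vectors in this sum tend to the active gradients. Full rank gives convergence of the retained coefficients, and the multipliers of $v^*$ are assembled from their limits. Our proof keeps only the full-rank step. The regrouping, the limits of quotients and the reassembly are not needed, because the system solved at $v^t$ is already the one that defines stationarity at $v^*$.

\subsection{The Scholtes relaxation}

The two arguments can also be compared on the problem for which the earlier one was designed:
\begin{equation}\label{rel}\tag{R$_s$}
\min_{v\in\R^n}\ f(v)\quad\text{s.t.}\quad G(v)\ge0,\quad H(v)\ge0,\quad G_i(v)H_i(v)\le s\ \ (i\in[m]).
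\end{equation}
Here the classical analysis also tracks which product constraints are active infinitely often; see the statement reproduced in \cite[Proposition 1]{LS1}. With the matrix $M$, one line of algebra replaces the cases.

\begin{proposition}[Scholtes \cite{Sch}]
Theorem \ref{thm:main} remains true if $v^t$ is a KKT point of \eqref{rel} with $s=s_t\searrow0$.
\end{proposition}

\begin{proof}
Assume that $v^t\to v^*$. Then $v^*$ is clearly feasible. We omit the argument $v^t$ and the index $t$. The KKT conditions provide $\mu,\eta,\delta\ge0$ with $\mu_iG_i=\eta_iH_i=0$ and $\nabla f=\nabla G\,\gamma+\nabla H\,\nu$, where $\gamma_i=\mu_i-\delta_iH_i$ and $\nu_i=\eta_i-\delta_iG_i$. Therefore
\[
G_i\gamma_i=-\delta_iG_iH_i=H_i\nu_i,\qquad \gamma_i\nu_i=\mu_i\eta_i+\delta_i^2G_iH_i\ge0 .
\]
So \eqref{key} holds with $M_t=M(v^t)$ and $c_t=c(v^t)$, and the second paragraph of the proof of Theorem \ref{thm:main} applies.
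\end{proof}

\section{Conclusion}

Stationary points of the smoothed problems and C-stationary points of \eqref{mpec} satisfy the same conditions, $M(v)(\gamma;\nu)=c(v)$ and $\gamma_i\nu_i\ge0$. Near a point satisfying MPEC-LICQ, the linear system determines the multipliers as a continuous function of $v$. This proves the convergence theorem of Wang, Li and Zhang for all continuously differentiable data, and the same argument covers inexact subproblem solutions and the Scholtes relaxation.

\end{document}
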